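\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\toll}{\mathrm{toll}}
\newcommand{\pool}{\mathrm{pool}}
\newcommand{\ord}{\mathrm{o}}
\newcommand{\hot}{\mathrm{h}}
\newcommand{\bmax}{\bar{\beta}}
\newcommand{\gmax}{\bar{\gamma}}
\newcommand{\lth}{\ell^{\dagger}}

\title{Equilibrium on a Single High-Occupancy Toll Segment:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the theorem of Zhang, Yang and Wu that characterizes Wardrop equilibrium on a highway segment with High Occupancy Toll (HOT) lanes. Travelers pay a toll, carpool, or stay in the ordinary lanes. Their values of time and carpool disutilities have a positive joint density on a rectangle, and the two latency functions are continuous, strictly increasing, and equal at zero flow. The theorem states that the equilibrium shares of the three actions are unique and, for a positive toll, describes them in three cases. The original proof solves a separate fixed-point problem in each case. We use one non-increasing function of one variable, the time saved in the HOT lanes. Its fixed point determines the equilibrium, and its value at one explicit point is the threshold that separates the cases. We also treat the zero toll, where the shares are unique but the individual choices are not.
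\end{abstract}

\section{Introduction}

A High Occupancy Toll (HOT) lane admits carpools for free and other vehicles for a fee. The time that it saves determines who uses it, and its users in turn determine the time that it saves. Zhang, Yang and Wu \cite{ZYW} model this feedback as a game among travelers who differ both in their value of time and in their dislike of carpooling. Their main result \cite[Theorem 1]{ZYW} concerns a single highway segment. It states that the equilibrium is unique, gives an explicit test for whether anyone pays the toll, and provides equations for the equilibrium in three cases, called A-1, A-2 and B.

The goal of this article is to prove that theorem by one argument that covers all three cases. The proof in \cite{ZYW} starts with two lemmas, on positivity and on best responses. It then introduces a different auxiliary ratio for each case, brackets its root by comparing integrals, and checks that the root gives an equilibrium. We find the equilibrium before distinguishing any cases. Suppose that the toll is positive and that travelers expect the HOT lanes to save $\delta$ units of time. Let $\Phi(\delta)$ be the saving that results from their choices. The function $\Phi$ is continuous and non-increasing, so it has exactly one fixed point $\delta^*$, and
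\[
\delta^*>t \iff \Phi(t)>t \qquad\text{for every } t.
\]
The threshold in the theorem turns out to be a value of $\Phi$. The classification is therefore this equivalence at a single point $t$, and the equations of the three cases are one equilibrium condition written as iterated integrals.

In Sec.~\ref{sec:model}, we state the model. As in \cite{ZYW}, the preference density is any positive density on a rectangle, and the latencies are any continuous, strictly increasing functions that agree at zero flow. In Sec.~\ref{sec:eq}, we state the theorem and explain the argument. Appendix~\ref{apx:proof} contains the full proofs. They use the intermediate value theorem and basic facts about integration, and no result from the literature on games.

\emph{Related Literature}. Existence of pure equilibria in nonatomic games goes back to Schmeidler \cite{Schmeidler}. Milchtaich \cite{Milchtaich} and Konishi \cite{Konishi} studied uniqueness when the users of congested alternatives have different preferences. More recently, Su, Mehr and Sastry \cite{SMS} described equilibria with multidimensional valuations by finitely many thresholds. These general results do not address the regime boundaries considered here.

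A second line of work concerns priced and reserved lanes. Yang and Huang \cite{YH} studied carpooling and pricing on a multilane highway, and Konishi and Mun \cite{KM} analyzed HOT lanes with heterogeneous carpool costs. Sorting a continuum of travelers between parallel roads by a critical value of time is a standard device in this area; see Verhoef and Small \cite{VS}. Pulyassary, Yang, Zhang and Wu \cite{PYZW} introduced the present game for uniformly distributed preferences, and identified its best-response regions and its regimes. The only earlier proof for general densities that we know is the one in \cite{ZYW}.

Our argument owes its main object to \cite{ZYW}. That paper takes the time saving as the unknown in its proof for regime B. Its Section 4 defines $\Phi$ for the multi-segment model, identifies the fixed points of $\Phi$ with equilibria, and remarks without proof that $\Phi$ is monotone for one segment. Our contribution is to derive the whole single-segment theorem from this monotonicity. The step that removes the three separate constructions is the identity \eqref{eq:key}, which expresses the threshold as a value of $\Phi$.

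\section{The basic model}\label{sec:model}

We recall the model of \cite{ZYW}. A segment with ordinary and HOT lanes serves a demand $D>0$. The toll is $\tau\ge0$, and a carpool has $A\ge2$ members. The division of capacity between the lanes is fixed throughout, so we omit it from the notation. The latencies of the ordinary and HOT lanes are functions $\ell_\ord,\ell_\hot:[0,D]\to\mathbb{R}$ of their vehicle flows.

\begin{assumption}\label{as:cost}
The functions $\ell_\ord$ and $\ell_\hot$ are continuous and strictly increasing, and $\ell_\ord(0)=\ell_\hot(0)$.\footnote{Continuity is not listed in Assumption 1 of \cite{ZYW}, but the proof there uses it. The remark at the end of Appendix~\ref{apx:proof} shows that the theorem is false without it.}
\end{assumption}

An agent has a value of time $\beta$ and a carpool disutility $\gamma$. The pair $(\beta,\gamma)$ lies in $\Omega=[0,\bmax]\times[0,\gmax]$, where $\bmax,\gmax>0$. Its law $P$ has a density $f$ that is positive on $\Omega$, and we set $f=0$ outside $\Omega$. Thus lines have probability zero, and nonempty relatively open subsets of $\Omega$ have positive probability.

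A strategy is a measurable map $s:\Omega\to\{\toll,\pool,\ord\}$. The three actions are to pay for the HOT lanes, to carpool in them, and to use the ordinary lanes. The distribution of $s$ is $\sigma=(\sigma_\toll,\sigma_\pool,\sigma_\ord)$, where $\sigma_a=P(s=a)$.\footnote{Equation (1) of \cite{ZYW} has an extra factor $1/D$. We omit it, since the shares there are required to sum to one, and the theorem and its proof do not use it.} The vehicle flows are
\[
x_\hot=D(\sigma_\toll+\sigma_\pool/A),\qquad x_\ord=D\sigma_\ord,
\]
and the costs of the three actions are
\begin{equation}\label{eq:cost}
C_\toll=\beta\ell_\hot(x_\hot)+\tau,\qquad
C_\pool=\beta\ell_\hot(x_\hot)+\gamma,\qquad
C_\ord=\beta\ell_\ord(x_\ord).
\end{equation}

\begin{definition}
A strategy $s$ is a Wardrop equilibrium if, at the flows induced by $s$, the action $s(\beta,\gamma)$ has the least cost in \eqref{eq:cost} for every $(\beta,\gamma)\in\Omega$. Its distribution is then called an equilibrium distribution.
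\end{definition}

\section{Equilibrium characterization}\label{sec:eq}

The time saved in the HOT lanes under a distribution $\sigma$ is
\[
L(\sigma):=\ell_\ord(x_\ord)-\ell_\hot(x_\hot),
\]
which is written $\ell_\delta(\sigma,\rho)$ in \cite{ZYW}. By Assumption~\ref{as:cost}, $L$ is continuous and $L(0,0,1)>0>L(1,0,0)$. Moreover, $L$ decreases when mass moves from $\ord$ to $\toll$ or to $\pool$.

For $\delta\in\mathbb{R}$, let $s_\delta$ be the strategy
\begin{equation}\label{eq:br}
s_\delta(\beta,\gamma)=
\begin{cases}
\toll & \text{if } \gamma>\tau \text{ and } \beta\delta>\tau,\\
\pool & \text{if } \gamma\le\tau \text{ and } \beta\delta>\gamma,\\
\ord & \text{if } \beta\delta\le\min\{\tau,\gamma\}.
\end{cases}
\end{equation}
Up to ties, these are the best-response regions of \cite{PYZW,ZYW}. Let $S(\delta)$ be the distribution of $s_\delta$, and put $\Phi(\delta):=L(S(\delta))$. The first lemma expresses equilibrium in terms of $S$ and $L$, and the second locates the fixed point of $\Phi$.

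\begin{lemma}\label{lem:reduction}
Let $\tau>0$. Then $\sigma$ is an equilibrium distribution if and only if $\sigma=S(L(\sigma))$. Every equilibrium with distribution $\sigma$ equals $s_{L(\sigma)}$ almost everywhere.
\end{lemma}

\begin{lemma}\label{lem:crossing}
Let $\tau>0$ and let Assumption~\ref{as:cost} hold. Then $\Phi$ has exactly one fixed point $\delta^*$. It is positive, and for every real $t$ we have $\delta^*>t$ if and only if $\Phi(t)>t$.
\end{lemma}

Put $m:=\min\{\tau,\gmax\}$. The threshold of \cite{ZYW} is
\[
\lth:=L\bigl(0,\sigma^\dagger_\pool,1-\sigma^\dagger_\pool\bigr),
\qquad\text{where}\qquad
\sigma^\dagger_\pool:=\int_0^{\bmax}\!\int_0^{m\beta/\bmax}f(\beta,\gamma)\,d\gamma\,d\beta .
\]
We can now state \cite[Theorem 1]{ZYW}. In the equations that divide by $L$, the unknown ranges over distributions with $L>0$.\footnote{This is implicit in \cite{ZYW}. For $L<0$, the integrals would run over negative values of time, where the density there is undefined.}

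\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:cost} hold. For every $\tau\ge0$, a Wardrop equilibrium exists and its distribution $\sigma^*$ is unique. For $\tau>0$, the equilibrium strategy is unique up to a null set, $L(\sigma^*)>0$, and the following description holds.

\medskip\noindent\underline{Regime A}: If $\tau\ge\min\{\gmax,\bmax\lth\}$, then $\sigma^*=(0,z,1-z)$, where $z\in[0,1]$ is determined as follows.
\begin{enumerate}
\item[(A-1)] If $\bmax\lth\le\gmax$, then $z$ is the only solution of
\begin{equation}\label{eq:A1}
z=\int_0^{\bmax}\!\int_0^{\beta L(0,z,1-z)}f(\beta,\gamma)\,d\gamma\,d\beta .
\end{equation}
\item[(A-2)] If $\bmax\lth>\gmax$, then $z$ is the only solution of
\begin{equation}\label{eq:A2}
1-z=\int_0^{\gmax}\!\int_0^{\gamma/L(0,z,1-z)}f(\beta,\gamma)\,d\beta\,d\gamma .
\end{equation}
\end{enumerate}

\noindent\underline{Regime B}: If $0<\tau<\min\{\gmax,\bmax\lth\}$, then all three shares in $\sigma^*$ are positive, and $\sigma^*$ is the only solution of
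\begin{equation}\label{eq:B}
\begin{aligned}
\sigma_\toll&=\int_\tau^{\gmax}\!\int_{\tau/L(\sigma)}^{\bmax}f(\beta,\gamma)\,d\beta\,d\gamma,\\
\sigma_\pool&=\int_0^{\tau}\!\int_{\gamma/L(\sigma)}^{\bmax}f(\beta,\gamma)\,d\beta\,d\gamma,\\
\sigma_\ord&=1-\sigma_\toll-\sigma_\pool .
\end{aligned}
\end{equation}
\end{theorem}

The idea of the proof is as follows; the details are in Appendix~\ref{apx:proof}. By \eqref{eq:br}, each agent's choice between paying and carpooling does not depend on congestion. A larger saving therefore only draws agents out of the ordinary lanes, and never moves them between the two HOT actions. This is why $\Phi$ is monotone, even though payers and carpoolers contribute differently to the flow.

The two lemmas then give $\sigma^*=S(\delta^*)$. A positive share of agents pays exactly when the agent at the corner $(\bmax,\gmax)$ strictly prefers to pay, that is, when $\gmax>\tau$ and $\bmax\delta^*>\tau$. This test involves the unknown $\delta^*$. But $\lth=\Phi(m/\bmax)$, so Lemma~\ref{lem:crossing} allows us to replace $\delta^*$ by $\lth$ in the test. Cases A-1 and A-2 need no separate treatment, because \eqref{eq:A1} and \eqref{eq:A2} are the same equation integrated in two different orders.

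\section{Concluding remarks}

In this article, we derived the single-segment characterization of \cite{ZYW} from one monotone function. For a positive toll, its fixed point gives the equilibrium in every regime, and one evaluation identifies the regime. The comparative statics and the multi-segment results of \cite{ZYW} are not treated here. With several segments, the time saving is a vector and a change on one segment can alter an agent's carpool size, so the scalar argument does not apply directly.

\appendix
\section{Proof of Results}\label{apx:proof}

\noindent\textit{Proof of Lemma~\ref{lem:reduction}.}
Put $\delta=L(\sigma)$. Subtracting $\beta\ell_\hot(x_\hot)$ from the costs \eqref{eq:cost} leaves $\tau$, $\gamma$ and $\beta\delta$, and $s_\delta$ selects a smallest of these. Since $\tau>0$, ties occur on at most three lines. An equilibrium with distribution $\sigma$ therefore equals $s_\delta$ almost everywhere, and so $\sigma=S(\delta)$. Conversely, if $\sigma=S(\delta)$, then $s_\delta$ minimizes every agent's cost at its own distribution. \hfill$\square$

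\bigskip
\noindent\textit{Proof of Lemma~\ref{lem:crossing}.}
The $\toll$ and $\pool$ regions in \eqref{eq:br} grow with $\delta$, so $\Phi$ is non-increasing. If $\delta_n\to\delta$, then $s_{\delta_n}(\beta,\gamma)=s_\delta(\beta,\gamma)$ for large $n$, except on the null set where $\beta\delta=\min\{\tau,\gamma\}$. By dominated convergence, $S$ is continuous, and hence so is $\Phi$. Thus $t-\Phi(t)$ is continuous and strictly increasing. It is negative at $t=0$, because $\Phi(0)=L(0,0,1)>0$. It is nonnegative at $t=\Phi(0)$, because $\Phi(\Phi(0))\le\Phi(0)$. So it has exactly one zero $\delta^*$, this zero is positive, and $t-\Phi(t)<0$ exactly when $t<\delta^*$. \hfill$\square$

\bigskip
\noindent\textit{Proof of Theorem~\ref{thm:main}.}
First let $\tau>0$. If $\sigma=S(L(\sigma))$, then $L(\sigma)$ is a fixed point of $\Phi$, so $\sigma=S(\delta^*)$ by Lemma~\ref{lem:crossing}. Conversely, $\sigma^*:=S(\delta^*)$ has $L(\sigma^*)=\delta^*>0$ and hence solves this equation. Lemma~\ref{lem:reduction} now gives existence and both uniqueness statements.

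At $\delta=m/\bmax$, every agent has $\beta\delta\le\tau$. By \eqref{eq:br}, nobody pays, and the carpoolers are the agents with $\gamma<m\beta/\bmax$. Hence
\begin{equation}\label{eq:key}
\Phi(m/\bmax)=\lth ,
\end{equation}
and Lemma~\ref{lem:crossing} with $t=m/\bmax$ gives
\begin{equation}\label{eq:test}
\bmax\delta^*>m\iff\bmax\lth>m .
\end{equation}

\medskip\noindent\underline{Regime A}:
In case A-1 we have $\bmax\lth\le m$, so $\bmax\delta^*\le m\le\tau$ by \eqref{eq:test}. In case A-2 we have $\gmax\le\tau$. In both cases, every agent has $\min\{\beta\delta^*,\gamma\}\le\tau$. By \eqref{eq:br}, nobody pays, and the carpoolers are the agents with $\gamma<\beta\delta^*$. Thus $\sigma^*=(0,z,1-z)$, where
\begin{equation}\label{eq:A}
z=P\bigl(\gamma<\beta L(0,z,1-z)\bigr).
\end{equation}
The right side is non-increasing in $z$, so \eqref{eq:A} has no other solution in $[0,1]$. Integrating first in $\gamma$ turns \eqref{eq:A} into \eqref{eq:A1}. For $L>0$, taking complements and integrating first in $\beta$ turns it into \eqref{eq:A2}. At the solution, these integrals stay inside $\Omega$, because \eqref{eq:test} gives $\bmax\delta^*\le\gmax$ in case A-1 and $\bmax\delta^*>\gmax$ in case A-2.

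\medskip\noindent\underline{Regime B}:
Here $m=\tau<\gmax$, and $\bmax\delta^*>\tau$ by \eqref{eq:test}. The $\toll$, $\pool$ and $\ord$ regions of $s_{\delta^*}$ therefore contain neighborhoods in $\Omega$ of the corners $(\bmax,\gmax)$, $(\bmax,0)$ and $(0,\gmax)$, respectively. So all three shares are positive. For $L(\sigma)>0$, the system \eqref{eq:B} is the equation $\sigma=S(L(\sigma))$ written as iterated integrals, and its only solution is $\sigma^*$.

\medskip\noindent\underline{Zero toll}:
It remains to prove existence and uniqueness of the distribution for $\tau=0$. Almost nobody carpools in equilibrium, since paying is cheaper whenever $\gamma>0$. If $L(\sigma)>0$, then almost everyone pays, which contradicts $L(1,0,0)<0$. If $L(\sigma)<0$, then almost everyone takes the ordinary lanes, which contradicts $L(0,0,1)>0$. So an equilibrium distribution has the form $(z,0,1-z)$ with $L(z,0,1-z)=0$. This function of $z$ is continuous, strictly decreasing and changes sign, so it has exactly one zero $z\in(0,1)$. At this $z$, both $\toll$ and $\ord$ are optimal for every agent. Assigning $\toll$ to any set of probability $z$, such as $\{\beta\le b\}$ for a suitable $b$, and $\ord$ to its complement gives an equilibrium. In particular, the strategy itself is not unique when $\tau=0$. \hfill$\square$

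\bigskip
\noindent\textit{Remark (continuity cannot be dropped).}
Take an instance in regime B, and add $1$ to $\ell_\ord(x)$ for all $x\ge D\sigma^*_\ord$. The latencies remain strictly increasing and equal at zero flow, and $S$ is unchanged. For $\delta\le\delta^*$, we have $S_\ord(\delta)\ge\sigma^*_\ord$, so the new saving is $\Phi(\delta)+1>\delta$. For $\delta>\delta^*$, the agents with $\beta\delta^*<\gamma<\min\{\beta\delta,\tau\}$ have positive probability and have left the ordinary lanes. Hence $S_\ord(\delta)<\sigma^*_\ord$, and the new saving is $\Phi(\delta)<\delta$. There is no fixed point. By Lemma~\ref{lem:reduction}, which does not use continuity, the modified game has no equilibrium.

\end{document}
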